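\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{algo}[definition]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\fl}{\operatorname{fl}}

\title{Short Proofs for Approximating Max-Min Share Allocations\\ of Indivisible Chores and Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Max-min Share (MmS) fairness under additive utilities, where the items are either all goods or all chores. Aziz, Rauchecker, Schryen and Walsh proved that optimal MmS allocations admit a polynomial-time approximation scheme when the number of agents is fixed. Their proof relies on four approximation schemes from machine scheduling. We give one short, self-contained proof for both goods and chores: carry out the exhaustive search in floating-point arithmetic and delete duplicates. For a fixed number of agents and rational utilities, the running time is polynomial in the input length and $1/\varepsilon$. We also obtain their tight $(2-1/N)$ guarantee for round-robin allocation of chores to $N$ agents from a single counting inequality.
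\end{abstract}

\section{Introduction}

When indivisible items are divided among $N$ agents, a common benchmark for an agent is the utility she can secure by forming $N$ bundles and accepting the worst one. This is her \emph{Max-min Share (MmS) guarantee}~\cite{Budish}. It may be impossible to meet all the guarantees at once. Aziz, Rauchecker, Schryen and Walsh~\cite{ARSW} therefore asked for an \emph{optimal MmS allocation}, which gives all agents the best common multiple of their guarantees that the instance permits.

Their main theorem is that, for additive utilities and fixed $N$, this multiple can be attained in polynomial time up to a factor $1+\varepsilon$ for chores and $1-\varepsilon$ for goods \cite[Theorems 7.4 and 8.4, Corollaries 7.5 and 8.5]{ARSW}. The proof is a reduction, and the algorithmic work is done by the scheduling results it cites.

\paragraph{Contributions}
We prove this theorem from first principles (Theorem~\ref{thm:main}). Exhaustive search needs to know only one thing about an allocation: the $N\times N$ table of each agent's utility for each bundle. If the agents add up their utilities in floating point, then for fixed $N$ only polynomially many tables occur, and all of them can be listed. This one list supplies both the guarantees and the allocation. The error analysis reduces to the error of a single floating-point sum. Rounding always downwards makes the same inequalities valid for goods and for chores. The resulting scheme is fully polynomial (an FPTAS).

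We also give a short proof of the only other theorem in~\cite{ARSW}, the tight round-robin bound for chores (Theorem~\ref{thm:rr}). Neither proof uses an outside result. We do not revisit the non-existence and hardness propositions of~\cite{ARSW}.

\section{Related Work}

Aziz et al.\ estimate the guarantees by approximation schemes for identical machines~\cite{HS87,W97}. They then allocate the items by schemes for unrelated machines~\cite{LST,ES}, treating goods and chores separately. Kulkarni, Mehta and Taki~\cite{KMT} enumerate large items and round a linear program, which also yields approximate Pareto optimality and covers certain mixed instances. The optimization problem is further studied in~\cite{NNR,HNNR}; we have not compared our proof with the proofs in those two papers.

The shortest earlier route we know keeps the reduction of~\cite{ARSW} and substitutes the fully polynomial schemes of Horowitz and Sahni~\cite{HS76} for chores and of Mittal and Schulz~\cite{MS} for goods. The existence of an FPTAS thus follows from known results, and our contribution is the proof. Schemes of this kind usually take one of two forms. They may round to a fixed scale, which must first be estimated or searched for. Or they may trim the state space~\cite{IK,W00}, and one must then show that every discarded solution keeps a close representative through all later steps. Nguyen and Rothe~\cite{NR} use trimming on tables of bundle values to minimize envy. Our dynamic program is a relative of these, but it needs no scale and loses no table. The idea of obtaining an FPTAS by running an exact recurrence in floating point appears, for counting problems, in the work of Rizzi and Tomescu~\cite{RT}. Lemma~\ref{lem:round} is a one-sided form of the textbook error bound for summation~\cite{Higham}.

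For round robin, Aziz et al.\ bound the envy between each pair of agents by a case analysis and then average. Later analyses first reduce to instances where all agents rank the chores alike, and then use blocks of consecutive chores~\cite{ALW} or summation by parts~\cite{LSW}. We apply the block argument directly to the order of picking, which removes that reduction. This is a modest saving, and the final estimate is the one in Graham's analysis of list scheduling~\cite{Graham}.

\section{Definitions}

Let $\M=\{1,\dots,m\}$ be the items and $[N]=\{1,\dots,N\}$ the agents, with $m,N\ge1$. An \emph{allocation} $S=(S_1,\dots,S_N)$ is an ordered partition of $\M$ into possibly empty bundles. We write $\Pi_N(\M)$ for the set of allocations.

\begin{definition}
An \textbf{instance} $I$ gives each agent $i$ an additive utility function $v_i$ on the subsets of $\M$. Either all utilities are non-negative (\textbf{goods}, with sign $\sigma=1$) or all are non-positive (\textbf{chores}, with sign $\sigma=-1$).
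\end{definition}

\begin{definition}
The \textbf{MmS guarantee} of agent $i$ is
\[
\mu_i:=\max_{S\in\Pi_N(\M)}\ \min_{k\in[N]} v_i(S_k).
\]
An allocation $S$ is \textbf{$\lambda$-MmS} if $v_i(S_i)\ge\lambda\mu_i$ for all $i$. It is an \textbf{MmS allocation} if this holds with $\lambda=1$.
\end{definition}

\begin{definition}
The \textbf{optimal MmS ratio} $\lambda^I$ is the largest (for goods) or smallest (for chores) $\lambda\ge0$ for which a $\lambda$-MmS allocation exists. An allocation attaining it is an \textbf{optimal MmS allocation}. For goods with all $\mu_i=0$, we set $\lambda^I=\infty$ and $\infty\cdot0=0$, so that every allocation is optimal.
\end{definition}

\section{Properties of MmS Fairness}

\begin{lemma}\label{lem:basic}
Let $i$ be an agent.
\begin{enumerate}
\item For chores, $v_i(\M)\ge N\mu_i$, and $v_i(j)\ge\mu_i$ for every item $j$.
\item For goods and for chores, if $\mu_i=0$ then $v_i(B)\ge0$ for every bundle $B$.
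\end{enumerate}
\end{lemma}

\begin{proof}
A partition attaining $\mu_i$ has $N$ bundles, each worth at least $\mu_i$, and a chore is worth at least as much as the bundle containing it. This proves the first claim. The second is trivial for goods and follows from the first for chores.
\end{proof}

\section{$(2-1/N)$-Approximation for MmS for Chores}

In \emph{round robin}, the agents take turns in the order $1,\dots,N,1,\dots,N,\dots$ until no chore is left. On her turn, an agent takes a remaining chore of highest utility to her.

\begin{theorem}[{\cite[Theorem 5.4]{ARSW}}]\label{thm:rr}
For chores, round robin returns a $(2-\frac1N)$-MmS allocation. For every $N$, this factor is tight for round robin.
\end{theorem}

\begin{proof}
An agent who takes nothing is satisfied. For any other agent $i$, write down her utilities for all $m$ chores in the order in which they were taken. Append $N-1$ copies of her utility $z$ for her own last chore. Each of her picks now starts a block of $N$ consecutive entries, and these blocks are disjoint. The first entry of a block is its largest, because every entry in it is the utility of a chore that was available at that pick. Entries outside the blocks are non-positive. Hence, by Lemma~\ref{lem:basic},
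\[
N\,v_i(S_i)\ \ge\ v_i(\M)+(N-1)z\ \ge\ (2N-1)\mu_i .
\]

For tightness we use the example of~\cite{ARSW}. All agents value $N(N-1)$ chores at $-1$ and one chore at $-N$, so $\mu_i=-N$. Agent~1 takes $N-1$ small chores and the large one, for a utility of $-(2N-1)$.
\end{proof}

\section{FPTAS for Optimal MmS Fairness (Chores and Goods)}

Exhaustive search computes each $\mu_i$ from its definition and then maximizes $\min_{i:\mu_i\ne0}v_i(S_i)/|\mu_i|$ over all allocations $S$. We do the same with rounded sums.

Let $0<\varepsilon\le1$; a larger $\varepsilon$ may be replaced by $1$. Let $\delta$ be the largest power of two with $\delta\le\varepsilon/(4m)$, and put
\[
r:=1-\sigma\delta,\qquad \rho:=r^m .
\]

\begin{definition}
For $x\ne0$, let $p$ be the power of two with $p\le|x|<2p$, and let $\fl(x)$ be the largest multiple of $\delta p$ that is at most $x$. Put $\fl(0):=0$. The \textbf{rounded utility} $\hat v_i$ adds the items of a bundle in order of their indices:
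\begin{equation}\label{eq:rec}
\hat v_i(\emptyset):=0,\qquad
\hat v_i(B\cup\{j\}):=\fl\bigl(\hat v_i(B)+v_i(j)\bigr)\quad\text{for }B\subseteq\{1,\dots,j-1\}.
\end{equation}
The \textbf{table} of a tuple of bundles $(S_1,\dots,S_N)$ is the matrix $(\hat v_i(S_k))_{i,k\in[N]}$.
\end{definition}

\begin{lemma}\label{lem:round}
For every agent $i$ and bundle $B$, we have $\rho\,v_i(B)\le\hat v_i(B)\le v_i(B)$.
\end{lemma}

\begin{proof}
If $\sigma x\ge0$, then $rx=x-\delta|x|\le\fl(x)\le x$. So rounding preserves signs, and the upper bound follows. For such $x$, the number $r^tx$ is non-increasing in $t$. It therefore suffices to show $\hat v_i(B)\ge r^{|B|}v_i(B)$, and this follows by induction from~\eqref{eq:rec}:
\[
\hat v_i(B\cup\{j\})\ \ge\ r\bigl(r^{|B|}v_i(B)+v_i(j)\bigr)\ \ge\ r^{|B|+1}v_i(B\cup\{j\}).\qedhere
\]
\end{proof}

\begin{algo}\label{alg}
The input is an instance of goods or of chores, and $\varepsilon$.
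\begin{enumerate}
\item Start with the list $\mathcal L=\{(\emptyset,\dots,\emptyset)\}$. For $j=1,\dots,m$, replace each member of $\mathcal L$ by the $N$ tuples obtained by adding item $j$ to one of its bundles, and then keep just one tuple for each table that occurs.
\item For each agent $i$, compute $c_i:=\max_{S\in\mathcal L}\min_{k}\hat v_i(S_k)$.
\item Return an $S\in\mathcal L$ that maximizes the \textbf{score} $\min_{i:\,c_i\ne0}\hat v_i(S_i)/|c_i|$, where $\min\emptyset=\infty$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:main}
Let an instance of goods or of chores have a $\lambda$-MmS allocation, where $0\le\lambda<\infty$. Then the output of Algorithm~\ref{alg} is $(1-\varepsilon)\lambda$-MmS for goods and $(1+\varepsilon)\lambda$-MmS for chores. For fixed $N$ and rational utilities, first scaled to integers, the running time is polynomial in the input length and $1/\varepsilon$.
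\end{theorem}

\begin{proof}
By~\eqref{eq:rec}, two tuples with the same table still have the same table after the next item is added to the $k$th bundle of each. By induction on $j$, the table of every allocation therefore occurs in the final list. So the maxima in Steps 2 and 3 are maxima over all of $\Pi_N(\M)$.

\emph{Guarantee.} Taking the max-min in Lemma~\ref{lem:round} gives $\rho\mu_i\le c_i\le\mu_i$. If $c_i=0$, then $\mu_i=0$, and any bundle satisfies agent $i$ by Lemma~\ref{lem:basic}. Let $i$ range over the other agents, for whom $c_i/|c_i|=\sigma$. A $\lambda$-MmS allocation $T$ has
\[
\hat v_i(T_i)\ \ge\ \rho\,v_i(T_i)\ \ge\ \rho\lambda\mu_i\ \ge\ \rho\lambda c_i ,
\]
so its score is at least $\sigma\rho\lambda$. The output $S$ scores at least as much, and hence
\[
v_i(S_i)\ \ge\ \hat v_i(S_i)\ \ge\ \rho\lambda c_i\ \ge\ \rho^2\lambda\mu_i .
\]
Finally, $\rho^2=(1-\delta)^{2m}\ge1-\varepsilon$ for goods, and $\rho^2=(1+\delta)^{2m}\le e^{\varepsilon/2}\le1+\varepsilon$ for chores.

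\emph{Running time.} Multiplying all utilities by a common denominator does not change which allocations are $\lambda$-MmS. It gives integers with $|v_i(\M)|<2^L$, where $L$ is polynomial in the input length. Since $\fl$ maps integers to integers, all table entries are integers. By Lemma~\ref{lem:round}, they are zero or have sign $\sigma$, and their absolute values are below $2^{L+1}$. For each $p=1,2,4,\dots,2^L$, the absolute values in $[p,2p)$ are multiples of $\delta p$, so there are at most $1/\delta<8m/\varepsilon$ of them. Thus, after each item,
\[
|\mathcal L|\ \le\ \bigl(1+8m(L+1)/\varepsilon\bigr)^{N^2}.
\]
For fixed $N$, all three steps therefore take polynomially many operations on numbers of polynomial length.
\end{proof}

\begin{corollary}
Fix $N$, and consider instances of goods or of chores with rational utilities.
\begin{enumerate}
\item Algorithm~\ref{alg} is an FPTAS for an optimal MmS allocation: its output is $(1-\sigma\varepsilon)\lambda^I$-MmS.
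\item If an MmS allocation exists, the output is $(1-\sigma\varepsilon)$-MmS.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\lambda=\lambda^I$ and $\lambda=1$ in Theorem~\ref{thm:main}. If $\lambda^I=\infty$, every allocation is optimal.
\end{proof}

\begin{remark}
Theorems 7.4 and 8.4 of~\cite{ARSW} are worded as guarantees for that paper's own algorithms. The same inequalities prove them in that form. In our signs, those algorithms take $\alpha,\beta>0$ with $|\alpha\beta-1|<\varepsilon$ and estimates $c_i$ with $\alpha\mu_i\le c_i\le\mu_i$. They return an $S$ with $v_i(S_i)\ge\beta\lambda^*c_i$ whenever $c_i\neq0$, where $\lambda^*$ is the optimal ratio with the $c_i$ in place of the $\mu_i$. A $\lambda$-MmS allocation $T$ has $v_i(T_i)\ge\lambda c_i$, so $\lambda^*c_i\ge\lambda c_i$. Hence $v_i(S_i)\ge\beta\lambda c_i\ge\alpha\beta\lambda\mu_i\ge(1-\sigma\varepsilon)\lambda\mu_i$. Agents with $c_i=0$ are again covered by Lemma~\ref{lem:basic}.
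\end{remark}

\begin{remark}
The exponent $N^2$ is the price of using a single list. Step 2 reads only row $i$ of the table, and Step 3 reads only the diagonal. Each of these can be updated by~\eqref{eq:rec} on its own. Running Step 1 once for each row and once for the diagonal gives $N+1$ lists, and the exponent drops to $N$.
\end{remark}

\section{Conclusions}

For a fixed number of agents with additive utilities, exhaustive search with $O(\log(m/\varepsilon))$ significant binary digits approximates optimal MmS allocations of goods and of chores. Both restrictions matter. If $N$ is part of the input, the optimal MmS ratio for goods has no FPTAS unless $\mathrm P=\mathrm{NP}$~\cite{GS}. If an agent has both goods and chores, cancellation invalidates Lemma~\ref{lem:round}, and achieving any positive MmS approximation is NP-hard already for two agents~\cite{KMT}.

\end{document}
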